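# The Price of a Single Forecast in the Minimax Regret Newsvendor with Random Yield

Claude

*Autonomous unpublished manuscript*

A newsvendor facing distributional ambiguity may wish to fix one forecast of yield and demand before prices are known, and then maximize expected profit under it. We determine by what factor this inflates worst-case regret when the ambiguity set is a type-$\infty$ Wasserstein ball, in a scaled maximum norm, around empirical data. If the yield is known to be one and there is no ordering cost, some forecast in the ball loses nothing. With random yield this is no longer true. Let $\rho\in(1,\infty)$ be the largest ratio between the endpoints of a sample's yield interval. An explicit forecast in the ball achieves the factor $2+\ln\rho$ at all prices and under every known convex ordering cost. No smaller factor holds for all data sets, even without an ordering cost. Forecasts allowed to leave the ball do better: the optimal factor is $1$ without an ordering cost and $3-1/\rho$ with a convex one. Over all convex ambiguity sets with bounded mean demand, the optimal factor under convex costs is $4$. With arbitrarily many items and a nonconvex joint cost, leaving the ball brings no worst-case gain, and the optimal factor is an explicit function lying between $2+\ln\rho$ and $4+\ln\rho$. The Hurwicz criterion has no bounded factor when $\rho=2$, whatever the level of optimism.

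*Key words:* yield randomness; minimax regret; type-$\infty$ Wasserstein distance; forecast; approximation factor; Hurwicz criterion

---

## 1. Introduction

Inventory decisions are commonly made in two steps. A forecast is produced from data, and an optimizer then combines it with current prices, freight rates and capacities. The minimax regret criterion of Savage (1951) does not separate in this way. A minimax decision is typically optimal for a least favorable distribution, but that distribution depends on the loss function (see, *e.g.*, Grünwald and Dawid 2004). It must therefore be recomputed whenever a price changes.

For the newsvendor with only demand randomness, there is evidence that one forecast can serve all prices. Perakis and Roels (2008) show that if only the range of demand is known, the minimax regret order is optimal for the uniform distribution. They also observe that entropy-maximizing distributions have low regret under other moment information, a proposal that Andersson et al. (2013) examine numerically.

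Chen and Xie (2021) bring random yield into the minimax regret newsvendor, using a type-$\infty$ Wasserstein ball. They solve the model at given prices and compare it with the Hurwicz criterion. Their analysis shows that the worst-case yield, unlike the worst-case demand, can lie inside its interval and moves with the benchmark order. This suggests a question: *with random yield, can a regret-minimizing firm still act on one forecast, and should that forecast be a distribution it considers possible?*

To our knowledge this question has not been studied. Later work on Wasserstein regret treats algorithms, sensitivity and statistical rates for a given loss (Cho and Yang 2024, Fiechtner and Blanchet 2025, Nietert and Kuhn 2026). Anunrojwong et al. (2024) seek one pricing mechanism for several robustness criteria, and Manski (2021) evaluates plug-in decisions by their maximum regret. Omniprediction (Gopalan et al. 2022, Kim et al. 2026) seeks one predictor for many losses, but measures additive error against a class of predictors.

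Closest in technique are Kasperski and Zieliński (2006) and Conde (2012). They show that a central scenario approximates minimax regret within a factor of two for linear objectives with interval or symmetric uncertainty. Our upper bounds use their comparison argument. Profits under random yield have no such symmetry, and our task is to find the best substitute for a center. A gain from leaving the model class is also known in density estimation (Bousquet et al. 2019).

Our results, collected in Table 1, are as follows.

1. We construct a forecast in the ball with factor $2+\ln\rho$ under convex ordering costs. We prove that this factor is optimal already in the single-item model of Chen and Xie (2021), where only the price varies.
2. Outside the ball, the optimal factor under convex ordering costs is $3-1/\rho$. Over all convex ambiguity sets with bounded mean demand, it is $4$.
3. For arbitrarily many items and an arbitrary joint ordering cost, we find the optimal factor $\Phi(\rho)$. It equals $4$ for $1<\rho\le3$.
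4. We give a two-sample instance on which every Hurwicz order has unbounded relative regret as the unit cost tends to zero.

| Ordering cost | Forecast in the ball | Any forecast |
|---|---|---|
| None | $2+\ln\rho$ | $1$ |
| Convex | $2+\ln\rho$ | $3-1/\rho$ |
| Arbitrary, any number of items | $\Phi(\rho)$ | $\Phi(\rho)$ |

**Table 1** Optimal factors, in the worst case over balls with a given yield spread $\rho\in(1,\infty)$.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $z^\pm=\max\{\pm z,0\}$, and let $\delta_w$ be the unit mass at $w$. We set $a/0=\infty$ for $a>0$. All proofs are in Appendix A.

## 2. Model Formulation, Ambiguity Set, and Forecasts

### 2.1. Model Formulation

Normalize the selling price to one, so that the unit cost is $c\in(0,1)$. An order $x$, a yield $u\in[0,1]$ and a demand $v\ge0$ produce the profit
$$\Pi_c(x,u,v)=\min\{ux,v\}-cux .$$
For a distribution $\mathbb P$ of $(\tilde u,\tilde v)$, define
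$$\mu_{\mathbb P}=\mathbb E_{\mathbb P}[\tilde u],\qquad A_{\mathbb P}(t)=\mathbb E_{\mathbb P}[\tilde u\,\mathbb I\{\tilde ut<\tilde v\}],\qquad s_{\mathbb P}(t)=A_{\mathbb P}(t)-c\mu_{\mathbb P}.$$
The expected profit is $f_{\mathbb P}(x)=\int_0^xs_{\mathbb P}(t)\,dt$. The marginal profit $s_{\mathbb P}$ is nonincreasing, right-continuous and at most one in absolute value.

The firm may also face a known *ordering cost*. This consists of a nonempty closed set $\mathcal X\subseteq\mathbb R_+$ of feasible orders and a lower semicontinuous function $K:\mathcal X\to\mathbb R$ that is bounded below. It is *convex* if both $\mathcal X$ and $K$ are convex. The *basic model* has $\mathcal X=\mathbb R_+$ and $K=0$.

Throughout, an *ambiguity set* $\mathcal F$ is a convex set of distributions with $\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[\tilde v]<\infty$, at least one of which has positive mean yield. The worst-case regret of $x\in\mathcal X$ is
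$$\gamma(x)=\sup_{y\in\mathcal X}D(x,y),\qquad D(x,y)=\sup_{\mathbb P\in\mathcal F}\{f_{\mathbb P}(y)-f_{\mathbb P}(x)\}-K(y)+K(x).$$
The minimax regret is $\gamma^*=\inf_{x\in\mathcal X}\gamma(x)$. We write $\bar s(t)$ and $\underline s(t)$ for the supremum and infimum of $s_{\mathbb P}(t)$ over $\mathcal F$.

### 2.2. Type-$\infty$ Wasserstein Ball

Fix samples $(\hat u_i,\hat v_i)$, $i\in[N]$, a radius $\theta>0$, a scaling factor $\kappa>0$ and a rectangular support. Let $B_i=[\underline u_i,\bar u_i]\times[\underline v_i,\bar v_i]$ be the part of the support where $\max\{\kappa|u-\hat u_i|,|v-\hat v_i|\}\le\theta$. As in Chen and Xie (2021, Sections 2.2 and 3), the ball is
$$\mathcal F_\infty(\theta)=\Big\{\frac1N\sum_{i\in[N]}\mathbb P_i:\ \mathbb P_i[B_i]=1\ \ \forall i\in[N]\Big\}.$$
We assume $\bar u_i,\bar v_i>0$. Put $\rho_i=\bar u_i/\underline u_i$, and call $\rho=\max_i\rho_i$ the *yield spread*.

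The envelopes $\bar s$ and $\underline s$ of the ball are the averages of those of its $N$ boxes. We drop the index $i$ when discussing a single box.

**Lemma 1.** *For a single box, let $m(t)=\min\{\bar u,\bar v/t\}$. Then*
$$(\underline s(t),\bar s(t))=\begin{cases}((1-c)\underline u,\ (1-c)\bar u)&\text{if }t<\underline v/\bar u,\\ (-c\bar u,\ (1-c)m(t))&\text{if }\underline v/\bar u\le t<\bar v/\underline u,\\ (-c\bar u,\ -c\underline u)&\text{if }t\ge\bar v/\underline u.\end{cases}$$

### 2.3. Forecasts

A *forecast* is any distribution $\mathbb Q$ on $[0,1]\times\mathbb R_+$. It may depend on $\mathcal F$, but not on $c$ or on the ordering cost. An order is *$\mathbb Q$-optimal* if it maximizes $f_{\mathbb Q}-K$ on $\mathcal X$.

The forecast has *factor $\beta$* under a class of ordering costs if every $\mathbb Q$-optimal order $x$ satisfies $\gamma(x)\le\beta\gamma^*$, for every $c\in(0,1)$ and every cost in the class.

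For $\alpha\in(0,1/2]$, call $\mathbb Q$ *$\alpha$-central* if, for every $c$ and almost every $t$,
$$\alpha\bar s(t)+(1-\alpha)\underline s(t)\le s_{\mathbb Q}(t)\le(1-\alpha)\bar s(t)+\alpha\underline s(t).\tag{1}$$
This property persists when $\alpha$ is decreased. For a ball, it is inherited by the average of forecasts that are $\alpha$-central for the individual boxes. The next two lemmas show that it characterizes the factor under convex costs.

**Lemma 2.** *An $\alpha$-central forecast has factor $1/\alpha$ under convex ordering costs.*

**Lemma 3.** *Fix $c$, a number $\beta=1/\alpha\ge2$ and an interval $I=[t,t']$ with $0\le t<t'$. Suppose that for every $k\in\mathbb R$, when $\mathcal X=I$ and $K(x)=kx$, some $\mathbb Q$-optimal order has worst-case regret at most $\beta\gamma^*$. Put*
$$W=\bar s(t)-\underline s(t'),\qquad \eta=\max\{\bar s(t)-\bar s(t'),\ \underline s(t)-\underline s(t')\}.$$
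*Then*
$$s_{\mathbb Q}(t)-\underline s(t')\ge\alpha(W-2\eta)\quad\text{and}\quad\bar s(t)-s_{\mathbb Q}(t')\ge\alpha(W-2\eta).\tag{2}$$
*In particular, a forecast with factor $\beta$ under convex ordering costs satisfies (1) wherever $\bar s$ and $\underline s$ are continuous.*

## 3. Forecasts Inside the Wasserstein Ball

### 3.1. Exact Forecasts in the Basic Model

**Proposition 1.** *For every ambiguity set, some forecast has factor $1$ in the basic model. If the ambiguity set is a ball whose yield support is $\{1\}$, this forecast can be chosen in the ball.*

**Remark 1.** Suppose that the yield is one and no demand interval is truncated by the support. The optimality condition in Remark 3 of Chen and Xie (2021) then says that the minimax regret order is a $(1-c)$-quantile of the empirical distribution smoothed by uniform noise on $[-\theta,\theta]$. This smoothed distribution is the natural forecast in that case. $\diamond$

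### 3.2. Both Demand and Yield Randomness

For a single box, define
$$G(t)=\bar u\,\mathbb I\{t<\underline v/\bar u\}+m(t)\,\mathbb I\{t<\bar v/\underline u\}.$$

**Lemma 4.** *Consider a single box with spread $\rho\in[1,\infty]$, and let $3-1/\rho\le1/\alpha\le1+\rho$. Any forecast with $\mu_{\mathbb Q}=2\alpha\bar u$ and $A_{\mathbb Q}=\alpha G$ is $\alpha$-central.*

Inside the box, these conditions are met by two atoms and a log-uniform yield at the highest demand:
$$\mathbb Q_i^{\rm in}=\frac1{2+\ln\rho_i}\Big(\delta_{(\bar u_i,\underline v_i)}+\delta_{(\underline u_i,\bar v_i)}+\int_{\underline u_i}^{\bar u_i}\delta_{(u,\bar v_i)}\frac{du}u\Big).\tag{3}$$
A density proportional to $1/u$ also appears in minimax regret pricing (Bergemann and Schlag 2008).

**Theorem 1.** *If $\rho<\infty$, the forecast $\frac1N\sum_i\mathbb Q_i^{\rm in}$ belongs to $\mathcal F_\infty(\theta)$ and has factor $2+\ln\rho$ under convex ordering costs.*

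The next theorem shows that this cannot be improved, even by a forecast tailored to the whole data set and used only in the basic model.

**Theorem 2.** *For every $\rho\in(1,\infty)$ and $\beta<2+\ln\rho$, there is a ball with yield spread $\rho$ that has the following property. For every forecast $\mathbb Q$ in the ball, there is a unit cost $c$ at which every $\mathbb Q$-optimal order in the basic model has worst-case regret greater than $\beta\gamma^*$.*

By Proposition 1, the minimax regret firm on these instances does maximize expected profit under one fixed distribution. That distribution necessarily lies outside its own ambiguity set.

**Remark 2.** The logarithm arises because a good forecast must assign marginal revenue of order $\bar v/t$ to every order level $t\in[\bar v/\bar u,\bar v/\underline u]$. Within the box, this uses up probability of order $du/u$ at each yield $u$. The instances in Theorem 2 are extreme, since they contain many samples of very low yield. For the yield support $[0.4,1]$ in the experiments of Chen and Xie (2021), Theorem 1 gives a factor below $2.92$. $\diamond$

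## 4. Forecasts Outside the Ambiguity Set

### 4.1. Type-$\infty$ Wasserstein Ball

Lemma 4 can also be satisfied with a deterministic yield. Put $\alpha_i=1/(3-1/\rho_i)$. Let $\mathbb Q_i^{\rm out}$ have yield $2\alpha_i\bar u_i$ and demand $2\alpha_i\bar u_i\tilde\tau_i$, where $\tilde\tau_i$ exceeds $t$ with probability $G_i(t)/(2\bar u_i)$. This replaces yield risk by a truncated Pareto tail in demand.

**Theorem 3.** *For every $\rho\in[1,\infty]$, the forecast $\frac1N\sum_i\mathbb Q_i^{\rm out}$ has factor $3-1/\rho$ under convex ordering costs. For every $\rho\in(1,\infty)$, there is a ball with $N=1$ and yield spread $\rho$ on which no forecast has a smaller factor under these costs.*

In particular, the factor $3$ is available even when a yield interval reaches zero.

### 4.2. General Ambiguity Sets

A bounded factor does not require the structure of the ball. Let $\mu_0$ be the midpoint of the range of $\mu_{\mathbb P}$ over $\mathcal F$, and put
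$$\mathcal F_0=\{\mathbb P\in\mathcal F:\mu_{\mathbb P}=\mu_0\},\qquad A_0(t)=\frac12\Big(\sup_{\mathbb P\in\mathcal F_0}A_{\mathbb P}(t)+\inf_{\mathbb P\in\mathcal F_0}A_{\mathbb P}(t)\Big).$$

**Theorem 4.** *For every ambiguity set, there is a forecast with deterministic yield $\mu_0$ and $A_{\mathbb Q}=A_0$ almost everywhere. Under convex ordering costs it has factor $4$, and it has factor $2$ if all members of $\mathcal F$ share one mean yield. There is an ambiguity set on which no forecast has a factor below $4$ under these costs.*

The factor $2$ applies, for example, to moment-based sets that specify the means of yield and demand.

## 5. Multiple Items with a Joint Ordering Cost

Consider $n$ items with total profit $\sum_jp_j\Pi_{c_j}(x_j,u_j,v_j)-K(x)$, where $p_j>0$ and $x\in\mathcal X\subseteq\mathbb R^n_+$. In the scaled maximum norm, component $i$ of the ball is supported on a product of boxes $\prod_jB_{ij}$. Let $\rho$ be the largest spread of these boxes. A factor must now hold for all $p_j$ and $c_j$.

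For $\rho\in(1,\infty)$, define
$$\Phi(\rho)=2+\max_{1\le\sigma\le\rho}\psi(\sigma),\qquad\psi(\sigma)=\frac{\sigma\ln\sigma}{\sigma-1}+\frac{\rho-\sigma}{\rho-1},\qquad\psi(1)=2.$$
The function $\Phi$ is nondecreasing and satisfies $2+\ln\rho<\Phi(\rho)\le4+\ln\rho$. It equals $4$ for $\rho\le3$, because then $\psi'\le0$.

**Theorem 5.** *Let $\rho\in(1,\infty)$.*

*(i) Under convex joint ordering costs, the forecasts of Theorems 1 and 3, applied item by item, keep their factors.*

*(ii) Under arbitrary joint ordering costs, an explicit forecast in the ball has factor $\Phi(\rho)$.*

*(iii) For every $n\ge3$, there is a ball with $N=1$ and yield spread $\rho$ on which no forecast, inside or outside the ball, has a factor below $\frac n{n+2}\Phi(\rho)$ under arbitrary joint ordering costs.*

Part (ii) covers fixed charges, minimum lots and integrality constraints.

## 6. Comparison with the Hurwicz Criterion

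A Hurwicz order maximizes $\lambda\sup_{\mathbb P}f_{\mathbb P}+(1-\lambda)\inf_{\mathbb P}f_{\mathbb P}$ for a level of optimism $\lambda\in[0,1]$. Chen and Xie (2021, Section 5.1) show that with only demand randomness, the minimax regret order lies between the orders for $\lambda=0$ and $\lambda=1$. Random yield destroys this property.

**Proposition 2.** *In the basic model, take the support $[0,1]\times\mathbb R_+$, the samples $(3/4,3/4)$ and $(3/4,0)$, and $\theta=1/4$, $\kappa=1$, so that $\rho=2$. For $c<1/2$ and every $\lambda$, every Hurwicz order $x$ satisfies*
$$\gamma(x)\ge\frac{1-2c}{8c}\,\gamma^*.$$
*The same bound holds for every order that is optimal under the empirical distribution. For $c<1/10$, every minimax regret order exceeds all of these orders.*

On this instance, the forecast of Theorem 1 stays within $2+\ln2$ at every $c$.

## 7. Conclusion

Forecasting and optimization can be separated under minimax regret at a cost that we have determined exactly in the worst case. With random yield and convex ordering costs, requiring the forecast to lie in the ball raises the optimal factor from $3-1/\rho$ to $2+\ln\rho$. Two cases remain open. One is the exact factor for a single item with a nonconvex ordering cost, where Theorem 5 gives the upper bound $\Phi(\rho)$. The other is multi-sourcing, where several random yields serve one demand.

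## Appendix A. Proofs

*Proof of Lemma 1.* At $(u,v)$, the marginal profit is $(1-c)u$ if $ut<v$ and $-cu$ otherwise. In the first range, the inequality $ut<v$ holds on the whole box. In the third range, it holds nowhere. In the second range, it fails at $(\bar u,\underline v)$, and the yields for which it can hold have supremum $m(t)$. $\square$

*Proof of Lemma 2.* For any $x,y\in\mathcal X$, we have $\gamma(x)\le D(x,y)+\gamma(y)$ and $D(y,x)\le\gamma(y)$. Therefore
$$\alpha D(x,y)\le(1-\alpha)D(y,x)\ \ \forall y\in\mathcal X\quad\Longrightarrow\quad\gamma(x)\le\gamma^*/\alpha.\tag{4}$$
Let $x$ be $\mathbb Q$-optimal, let $y\ne x$, and write $\Delta_{\mathbb P}=f_{\mathbb P}(y)-f_{\mathbb P}(x)$. Then
$$\alpha D(x,y)-(1-\alpha)D(y,x)=\alpha\sup_{\mathbb P}\Delta_{\mathbb P}+(1-\alpha)\inf_{\mathbb P}\Delta_{\mathbb P}-K(y)+K(x).\tag{5}$$

Take $t$ strictly between $x$ and $y$ at which (1) holds. Concavity and $|s_{\mathbb P}|\le1$ give $\Delta_{\mathbb P}\le|t-x|+(y-t)s_{\mathbb P}(t)$. Apply the left inequality in (1) if $y>x$ and the right one if $y<x$, and let $t\to x$. This gives
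$$\alpha\sup_{\mathbb P}\Delta_{\mathbb P}+(1-\alpha)\inf_{\mathbb P}\Delta_{\mathbb P}\le f'_{\mathbb Q}(x;y-x),\tag{6}$$
where the right side is the directional derivative. Optimality of $x$ and convexity of the cost give $f'_{\mathbb Q}(x;y-x)\le K(y)-K(x)$. Thus (5) is nonpositive, and (4) applies. $\square$

*Proof of Lemma 3.* Put $a=\bar s(t)$, $b=\underline s(t')$ and $\varepsilon=t'-t$. On $I$, every $s_{\mathbb P}$ with $\mathbb P\in\mathcal F$ lies in $[b,a]$.

If $k>s_{\mathbb Q}(t)$, the only $\mathbb Q$-optimal order is $t$. This forces $s_{\mathbb Q}(t)\ge b$, since a value $k\in(s_{\mathbb Q}(t),b)$ would give $\gamma(t)>0=\gamma(t')$.

Now take any $k>s_{\mathbb Q}(t)$ and put $z=k-b>0$. Suppose that $z<\alpha W$, so that $z<W/2$. The order $t+\varepsilon(W-z)/W$ has worst-case regret at most $\varepsilon z(W-z)/W$. On the other hand,
$$\gamma(t)\ge\varepsilon(\bar s(t')-k)\ge\varepsilon(W-z-\eta).$$
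The hypothesis gives $(W-z)(1-\beta z/W)\le\eta$, and hence $z\ge\alpha(W-2\eta)$. This conclusion also holds when $z\ge\alpha W$. Letting $k\downarrow s_{\mathbb Q}(t)$ proves the first inequality in (2).

The second is symmetric. For $k<s_{\mathbb Q}(t')$, the only $\mathbb Q$-optimal order is $t'$, and we use $z=a-k$ and $\gamma(t')\ge\varepsilon(k-\underline s(t))$. The last assertion follows by letting $t'\downarrow t$. $\square$

*Proof of Proposition 1.* Since each $s_{\mathbb P}$ is nonincreasing, we have $\gamma=\max\{\gamma^+,\gamma^-\}$, where
$$\gamma^+(x)=\sup_{\mathbb P}\int_x^\infty s_{\mathbb P}^+,\qquad\gamma^-(x)=\sup_{\mathbb P}\int_0^xs_{\mathbb P}^-.$$
Both functions are $1$-Lipschitz in $x$. The first is at most $\sup_{\mathbb P}\mathbb E_{\mathbb P}[\tilde v]$ and is nonincreasing in both $x$ and $c$. The second is nondecreasing in both, vanishes at $x=0$ and is unbounded in $x$. Hence
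$$x(c)=\min\{x:\gamma^-(x)\ge\gamma^+(x)\}$$
equalizes the two functions, minimizes $\gamma$, and is nonincreasing in $c$.

The function $\gamma$ is finite and convex in $c$, and Lipschitz in $x$ uniformly in $c$, so it is jointly continuous. The one-sided limits $x(c\pm)$ therefore minimize $\gamma$ at $c$. By convexity in $x$, so does every point between them.

Let $\mathbb Q$ have yield one and demand $x(\tilde\xi)$, with $\tilde\xi$ uniform on $(0,1)$. Then $s_{\mathbb Q}(t)>0$ for $t<x(c+)$ and $s_{\mathbb Q}(t)<0$ for $t>x(c-)$. Thus every $\mathbb Q$-optimal order is a minimax regret order.

For a ball with yield support $\{1\}$, sort the samples by demand, and let $1-k/N<c<1-(k-1)/N$. Every $s_{\mathbb P}$ is positive below $\underline v_k$ and negative from $\bar v_k$ on. Hence $x(c)\in[\underline v_k,\bar v_k]$. Conditioning $\tilde\xi$ on these $N$ intervals shows that $\mathbb Q$ is in the ball. $\square$

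*Proof of Lemma 4.* The assumptions on $\alpha$ are equivalent to
$$\alpha\bar u+(1-\alpha)\underline u\le2\alpha\bar u\le(1-\alpha)\bar u+\alpha\underline u.\tag{7}$$
In the first and third ranges of Lemma 1, $s_{\mathbb Q}$ equals $2\alpha(1-c)\bar u$ and $-2\alpha c\bar u$, respectively. In both cases (1) is exactly (7).

In the second range, $s_{\mathbb Q}=\alpha(1-c)m-\alpha c(2\bar u-m)$ with $\underline u\le m\le\bar u$. The left inequality in (1) reduces to $\alpha(2\bar u-m)\le(1-\alpha)\bar u$, which follows from (7). The right inequality follows from $\alpha\le1/2$ and $2\bar u-m\ge\bar u$. $\square$

*Proof of Theorem 1.* The measure in parentheses in (3) has mass $2+\ln\rho_i$. Integrating $u$ against it gives $2\bar u_i$, and integrating $u\,\mathbb I\{ut<v\}$ gives $G_i(t)$. Since $3-1/\rho_i\le2+\ln\rho_i\le1+\rho_i$, Lemma 4 applies. The average of the $\mathbb Q_i^{\rm in}$ is therefore $1/(2+\ln\rho)$-central, and Lemma 2 completes the proof. $\square$

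*Proof of Theorem 2.* We may assume $\beta\ge2$. Put $\alpha=1/\beta$ and $B=[1/\rho,1]^2$. We build a data set in which varying $c$ reproduces the tests of Lemma 3 for the box $B$.

*Step 1: the tests.* Choose an integer $J\ge2$, with $r=\rho^{1/(J+1)}$, and then $0<\varepsilon<\min\{1/2,(r-1)/\rho\}$, such that
$$\alpha\big[2+(J-1)(1-1/r)\big]-(1+2\rho)\varepsilon>1.\tag{8}$$
This is possible because the bracket tends to $2+\ln\rho$ as $J\to\infty$.

Put $t_0=1/\rho$ and $t_\ell=r^\ell$ for $\ell\in[J]$. The intervals $I_\ell=[t_\ell,t_\ell+\varepsilon]$ are disjoint subsets of $[1/\rho,\rho)$, and $I_0\subseteq[1/\rho,1]$. Choose rational numbers with
$$1>c_0>1-\varepsilon,\qquad\varepsilon>c_1>\dots>c_J>0.$$
Since these decrease, we can list the endpoints of all the $I_\ell$, with positive multiplicities, as $\tau_1,\dots,\tau_R$ so that the fraction $S(t)$ of the $\tau_i$ exceeding $t$ equals $c_\ell$ on $[t_\ell,t_\ell+\varepsilon)$.

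*Step 2: the data.* For a large integer $M$, put $\omega=M^{-2}$, $\theta=\omega(1-1/\rho)/2$ and $\kappa=1$, with support $[0,1]\times\mathbb R_+$. Take $M$ samples at the center of $\omega B$; their boxes equal $\omega B$. Add the $R$ samples $(1/2,\tau_i/2)$. Then $N=M+R$, and the yield spread is $\rho$ for large $M$.

For $\mathbb P$ in the ball, fix a decomposition into components. Let $\mathbb P^\circ$ be the average of the first $M$ components, rescaled by $1/\omega$. As $\mathbb P$ varies, $\mathbb P^\circ$ ranges over all distributions on $B$.

Suppose that for all large $M$ the ball contains a forecast $\mathbb Q_M$ such that, for every $c$, some $\mathbb Q_M$-optimal order has worst-case regret at most $\beta\gamma^*$. Pass to a subsequence along which $\mathbb Q_M^\circ$ converges weakly to a distribution $\mathbb Q^\circ$ on $B$.

*Step 3: $\mathbb Q^\circ$ passes every test.* Fix $\ell$ and $k\in\mathbb R$, and use the unit cost $c=c_\ell+2k/(MR)$. At their centers, the last $R$ samples contribute the total profit $\frac R2\int_0^x(S-c)$. Moving one of them within its box changes its profit by at most $\theta(1+x)$. Since $\Pi_c$ is homogeneous in $(u,v)$ and $M\omega=1/M$,
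$$MNf_{\mathbb P}(x)=C_M+g_{\mathbb P^\circ}(x)-M\varphi(x)+O\big((1+x)/M\big)\tag{9}$$
uniformly in $\mathbb P$ and $x\ge0$. Here $C_M$ is a constant, and
$$g_{\mathbb P^\circ}(x)=\mathbb E_{\mathbb P^\circ}[\Pi_{c_\ell}(x,\tilde u,\tilde v)]-kx,\qquad\varphi(x)=\frac R2\int_x^{t_\ell}(S-c_\ell).$$
The function $\varphi$ vanishes on $I_\ell$. It is at least half the distance to $I_\ell$, because $S$ jumps by at least $1/R$ at both endpoints.

Let $x'$ be the projection of $x$ onto $I_\ell$. The function $g_{\mathbb P^\circ}$ is $(1+|k|)$-Lipschitz. So for large $M$, (9) gives
$$MNf_{\mathbb P}(x)-C_M\le g_{\mathbb P^\circ}(x')+O(1/M),$$
with equality up to $O(1/M)$ when $x\in I_\ell$.

Let $\gamma^\circ$ be the worst-case regret for the box $B$, with unit cost $c_\ell$, $\mathcal X=I_\ell$ and $K(x)=kx$. The last display implies three facts:

- $MN\gamma(x)\ge\gamma^\circ(x')-O(1/M)$ for every $x\ge0$;
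- $MN\gamma^*\le\min\gamma^\circ+O(1/M)$;
- the projection of any $\mathbb Q_M$-optimal order maximizes $g_{\mathbb Q_M^\circ}$ on $I_\ell$ up to $O(1/M)$.

Project the orders supplied by Step 2 and take a limit point. Since $g_{\mathbb Q_M^\circ}\to g_{\mathbb Q^\circ}$ uniformly on $I_\ell$, this point is $\mathbb Q^\circ$-optimal. Since $\gamma^\circ$ is continuous, its worst-case regret is at most $\beta\min\gamma^\circ$. Hence Lemma 3 applies to $\mathbb Q^\circ$ for every pair $(c_\ell,I_\ell)$.

*Step 4: counting probability.* Write $A$ and $\mu$ for the quantities of $\mathbb Q^\circ$. On $[1/\rho,\rho)$, Lemma 1 gives $\underline s=-c$ and $\bar s=(1-c)\min\{1,1/t\}$.

For $\ell=0$ we have $W=1$ and $\eta=0$. The second inequality in (2) gives $\mu-A(t_0+\varepsilon)\ge\alpha-\varepsilon$. On $B$, the inequality $u(t_0+\varepsilon)\ge v$ forces $u\ge1/r$. Therefore
$$\mathbb Q^\circ[\tilde u\ge1/r]\ge\alpha-\varepsilon.$$

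For $\ell\ge1$ we have $W\ge1/t_\ell$ and $\eta\le\varepsilon$. The first inequality in (2) gives
$$\mathbb E_{\mathbb Q^\circ}[\tilde u\,\mathbb I\{\tilde u<1/t_\ell\}]\ge A(t_\ell)\ge\alpha/t_\ell-2\varepsilon.$$
The following pointwise bound holds because its sum telescopes:
$$\mathbb I\{u<1/r\}\ge t_1u\,\mathbb I\{u<1/t_1\}+\sum_{\ell=2}^J(t_\ell-t_{\ell-1})\,u\,\mathbb I\{u<1/t_\ell\}.$$
Taking expectations,
$$\mathbb Q^\circ[\tilde u<1/r]\ge\alpha\big[1+(J-1)(1-1/r)\big]-2\rho\varepsilon.$$
By (8), the two probabilities sum to more than one. This contradiction proves the theorem. $\square$

*Proof of Theorem 3.* The function $G_i/(2\bar u_i)$ is right-continuous, nonincreasing, at most one, and tends to zero. Also $2\alpha_i\bar u_i\le1$. So $\mathbb Q_i^{\rm out}$ is a forecast, with mean yield $2\alpha_i\bar u_i$ and $A_{\mathbb Q_i^{\rm out}}=\alpha_iG_i$. Lemmas 4 and 2 give the upper bound.

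For the lower bound, take the single box $[1/\rho,1]^2$ and a forecast with factor $1/\alpha\ge2$. Apply (1) through Lemma 3.

At a point $t\in(1/\rho,1)$, letting $c\to0$ gives $A_{\mathbb Q}(t)\ge\alpha$, and letting $c\to1$ gives $\mu_{\mathbb Q}-A_{\mathbb Q}(t)\ge\alpha$. Hence $\mu_{\mathbb Q}\ge2\alpha$.

At a point $t>\rho$, letting $c\to0$ gives $A_{\mathbb Q}(t)=0$. The left inequality in (1) then gives $\mu_{\mathbb Q}\le1-\alpha+\alpha/\rho$. Together these yield $1/\alpha\ge3-1/\rho$. $\square$

*Proof of Theorem 4.* Convexity makes $\mathcal F_0$ nonempty, and $\mu_0>0$. The function $A_0$ is nonincreasing and takes values in $[0,\mu_0]$. It tends to zero, because $A_{\mathbb P}(t)\le\mathbb E_{\mathbb P}[\tilde v]/t$. Let $\mathbb Q$ have yield $\mu_0$ and demand $\mu_0\tilde\tau$, where $\tilde\tau$ exceeds $t$ with probability $A_0(t+)/\mu_0$. For almost every $t$,
$$s_{\mathbb Q}(t)=\tfrac12\Big(\sup_{\mathcal F_0}s_{\mathbb P}(t)+\inf_{\mathcal F_0}s_{\mathbb P}(t)\Big).$$
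If $\mathcal F_0=\mathcal F$, this forecast is $1/2$-central.

In general, take $\mathbb P\in\mathcal F$ and $0<\lambda<1/2$. Since $\mu_0$ is the midpoint of the range of mean yields, there is $\mathbb P'\in\mathcal F$ with $\lambda\mathbb P+(1-\lambda)\mathbb P'\in\mathcal F_0$. Letting $\lambda\uparrow1/2$ and varying $\mathbb P$ gives
$$\inf_{\mathcal F_0}s_{\mathbb P}\le\frac{\bar s+\underline s}2\le\sup_{\mathcal F_0}s_{\mathbb P}.$$
Both outer terms lie in $[\underline s,\bar s]$, so $\mathbb Q$ is $1/4$-central. Lemma 2 gives both upper bounds.

For sharpness, let $\mathcal F$ be the convex hull of
$$\delta_{(1/2,0)},\qquad\delta_{(1/2,1/2)},\qquad\tfrac12\delta_{(1,0)}+\tfrac12\delta_{(1,1)},\qquad\tfrac12\delta_{(1,0)}+\tfrac12\delta_{(1,2)}.$$
Then $(\underline s,\bar s)=(-c/2,\ (1-c)/2)$ on $(0,1)$, and $(\underline s,\bar s)=(-c,\ 1/2-c)$ on $(1,2)$. Let $\mathbb Q$ have factor $1/\alpha\ge2$, and use (1) with $c\to0$ and $c\to1$.

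At $t=1/2$, both $A_{\mathbb Q}(t)$ and $\mu_{\mathbb Q}-A_{\mathbb Q}(t)$ are at most $(1-\alpha)/2$. At $t=3/2$, they are at least $\alpha/2$ and $(1+\alpha)/2$, respectively. Thus $1/2+\alpha\le\mu_{\mathbb Q}\le1-\alpha$, which gives $\alpha\le1/4$. $\square$

*Proof of Theorem 5.* The suprema and infima in (5) split over samples and items, and (4) holds unchanged. To apply a construction item by item, we take the product over items for each sample and then average over samples.

*Part (i).* Multiply (6) for item $j$ by $p_j$, sum over $j$, and finish as in Lemma 2.

*Part (ii).* Fix one box, and orders $0\le x<y$ for its item. Put $h(u,v)=\Pi_c(y,u,v)-\Pi_c(x,u,v)$, with maximum $\bar h$ and minimum $\underline h$ on the box. We construct a measure $\nu$ on the box, independent of $x$, $y$ and $c$ and of mass at most $\Phi(\rho)$, such that
$$\int(\bar h-h)\,d\nu\ge\bar h-\underline h\quad\text{and}\quad\int(h-\underline h)\,d\nu\ge\bar h-\underline h.\tag{10}$$
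After normalizing $\nu$ to a distribution $\mathbb Q$, and with $\alpha=1/\Phi(\rho)$, this gives
$$\alpha\bar h+(1-\alpha)\underline h\le\mathbb E_{\mathbb Q}[h]\le(1-\alpha)\bar h+\alpha\underline h.\tag{11}$$
Summing (11) over samples and items bounds (5), for order vectors $x$ and $y$, by $f_{\mathbb Q}(y)-f_{\mathbb Q}(x)-K(y)+K(x)$. This is nonpositive when $x$ is $\mathbb Q$-optimal, so (4) proves the claim.

*Step 1: the measure.* The function $h$ is nondecreasing in $v$. In $u$, it increases linearly up to $v/y$ and is nonincreasing afterwards. If $\underline u=\bar u$, unit masses at the two ends of the box satisfy (10).

Otherwise, rescale yields and orders so that the yield interval is $[1,\rho]$. Here $\rho$ denotes the spread of this box, which suffices because $\Phi$ is nondecreasing. Let $\sigma$ maximize $\psi$, and put
$$\nu=\delta_{(\bar u,\underline v)}+\delta_{(\underline u,\bar v)}+\int_1^\rho\delta_{(u,\bar v)}\,w(u)\,du,\qquad w(u)=\begin{cases}1/u&\text{if }u<\sigma,\\2/(\rho-1)&\text{if }u\ge\sigma.\end{cases}$$
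We claim that
$$\int_1^\rho w=\psi(\sigma),\qquad w(u)\ge\frac1u,\qquad\int_1^\rho\phi w\ge\max\phi\ \text{ for every concave }\phi\ge0.\tag{12}$$

We have
$$\psi'(\sigma)=\frac{\sigma-1-\ln\sigma}{(\sigma-1)^2}-\frac1{\rho-1},$$
which is negative at $\rho$. If $\sigma=1$, then $\psi'(1+)\le0$ gives $\rho\le3$. In this case (12) holds because the mean of a nonnegative concave function is at least half its maximum.

If $\sigma>1$, then $\psi'(\sigma)=0$. This gives $\ln\sigma/(\sigma-1)=(\rho-\sigma)/(\rho-1)$, and hence the first claim in (12). It also gives
$$\int_1^\sigma(u-1)\Big(\frac1u-\frac2{\rho-1}\Big)du=0.$$
The second factor therefore changes sign once in $(1,\sigma)$, from positive to negative, which proves $w\ge1/u$. Since $\phi(u)/(u-1)$ is nonincreasing, the same integral with $\phi(u)$ in place of $u-1$ is nonnegative. Thus $\int\phi w\ge\frac2{\rho-1}\int\phi\ge\max\phi$.

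*Step 2: the first inequality in (10).* The minimum $\underline h$ is attained at $(\bar u,\underline v)$ or at $(\underline u,\underline v)$. In the first case, the atom at $(\bar u,\underline v)$ suffices. This case includes $\bar ux\ge\underline v$, since then $h(\bar u,\underline v)$ equals the general lower bound $-c\bar u(y-x)$.

In the remaining case, $\bar ux<\underline v$, so
$$h(u,\bar v)-h(u,\underline v)=\min\{uy,\bar v\}-\min\{uy,\underline v\}$$
is nondecreasing in $u$. Hence $h(\underline u,\bar v)-\underline h\le\bar h-h(\bar u,\underline v)$, and the two atoms together suffice.

*Step 3: the second inequality in (10).* Put $\phi(u)=h(u,\bar v)-\underline h\ge0$. Its maximum $\bar h-\underline h$ is attained at the projection $u^*$ of $\bar v/y$ onto $[\underline u,\bar u]$. If $\bar ux<\underline v$, then $\phi$ is concave and (12) applies.

Otherwise $\underline h\le0$. If $u^*=\underline u$, the atom at $(\underline u,\bar v)$ suffices. If not, then $\phi(u)=ku-\underline h\ge ku$ on $[\underline u,u^*]$, where $k=(1-c)(y-x)$. By (12),
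$$\phi(\underline u)+\int\phi w\ge\phi(\underline u)+k(u^*-\underline u)=\phi(u^*).$$

*Part (iii).* Give every item the box $[1/\rho,1]\times\{1\}$, price one and the same unit cost $c$. Suppose that a forecast has factor $\beta\ge2$. Let $\mathbb Q$ be the average of its $n$ item marginals, and put $1/\alpha=\beta(1+2/n)$. We show that $1/\alpha\ge\Phi(\rho)$. Since $\Phi\ge4$ and $n\ge3$, this also excludes factors below $2$.

*Step 1: $\mathbb Q$ satisfies (11).* Fix $x<y$, and put $\Delta=\mathbb E_{\mathbb Q}[h]$. We use feasible sets in $\{x,y\}^n$, with a charge $k$ for each item ordered at $y$. If $\Delta<k<\underline h$, the set $\{x\mathbf 1,y\mathbf 1\}$ makes the forecast incur positive regret while $\gamma^*=0$. Hence $\Delta\ge\underline h$.

Suppose that $\Delta<k<\underline h+\alpha(\bar h-\underline h)$ for some $k$. Put $\lambda=(\bar h-k)/(\bar h-\underline h)\in(1/2,1)$ and $d=\lceil\lambda n\rceil$. Let $z$ order $y$ for the $d$ items with the smallest forecast increments and $x$ for the rest. On $\mathcal X=\{x\mathbf 1,y\mathbf 1,z\}$, the forecast selects $x\mathbf 1$, and
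$$\gamma(x\mathbf 1)\ge n\lambda(\bar h-\underline h),\qquad\gamma(z)\le\max\{(n-d)(\bar h-k),\ d(k-\underline h)\}\le n\lambda(1+2/n)(k-\underline h).$$
The factor $\beta$ forces $k-\underline h\ge\alpha(\bar h-\underline h)$, a contradiction. This proves the left inequality in (11). The right one follows by exchanging the roles of $x$ and $y$.

*Step 2: consequences of (11).* Write $A=A_{\mathbb Q}$, $\mu=\mu_{\mathbb Q}$ and $H(y)=\int_0^yA$. For $1\le x<y\le\rho$, we have $\bar h=(1-c)(y-x)/y$ and $\underline h=-c(y-x)$. Letting $y\downarrow x$, with $c\to0$ and with $c\to1$, gives
$$\alpha/t\le A(t)\le\mu-\alpha\qquad(1\le t<\rho).\tag{13}$$
Taking $x=0$, $y=\rho$ and $c\to0$ gives $H(\rho)=1$.

Now fix $\sigma\in(1,\rho)$, and take $x=0$, $y=\rho/\sigma$ and $c=(\sigma-1)/(\rho-1)$. Then $\bar h=1-c$, and $h$ equals $\underline h=(1-c)/\sigma$ at both extreme yields. Hence
$$H(y)\ge c\mu y+(1-c)\big(\alpha+(1-\alpha)/\sigma\big).\tag{14}$$
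By (13) and $A\le\mu$, we also have $H(y)\le\mu y-\alpha(y-1)$. Combining this with (14) and multiplying by $\sigma/(1-c)$ gives
$$\mu\rho\ge\alpha(\rho-1)+\alpha\sigma+1-\alpha.$$
Letting $\sigma\uparrow\rho$ yields $\mu\rho\ge1+2\alpha(\rho-1)$.

Substitute this bound into (14), and use $H(\rho)\ge H(y)+\alpha\ln\sigma$ from (13). For every $\sigma\in(1,\rho)$,
$$1\ge\frac1\sigma+\alpha\,\frac{\sigma-1}\sigma\Big(2+\frac{\rho-\sigma}{\rho-1}\Big)+\alpha\ln\sigma.$$
This is $1/\alpha\ge2+\psi(\sigma)$. By continuity of $\psi$, it follows that $1/\alpha\ge\Phi(\rho)$. $\square$

*Proof of Proposition 2.* The boxes are $[\frac12,1]\times[\frac12,1]$ and $[\frac12,1]\times[0,\frac14]$. For $x\ge1$, their worst-case profits are $\frac12-cx$ and $-cx$. Their best-case profits are $\min\{1-c,\ 1-cx/2\}$ and $\frac14-cx/2$. Both averages are strictly decreasing on $[1,\infty)$, as is the empirical expected profit. So all the orders in question are at most $1$.

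The distribution $\mathbb P=\frac12\delta_{(1/2,1)}+\frac12\delta_{(1/2,1/4)}$ is in the ball and has $s_{\mathbb P}\ge(1-2c)/4$ on $[0,2)$. Hence $\gamma(x)\ge(1-2c)/4$ for every $x\le1$.

On the other hand, every marginal profit in the ball is at least $-c$, and is negative from $2$ on. Hence $\gamma^*\le\gamma(2)\le2c$, which gives the stated ratio. For $c<1/10$ we have $(1-2c)/4>2c$, so no minimax regret order is at most $1$. $\square$
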